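# The price of equity in the Equitable Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Traveling Salesman Problem; Price of fairness; Worst-case analysis

## Abstract

In the Equitable Traveling Salesman Problem (ETSP), the edges of a tour are given alternately to two riders, and the difference between their total costs is minimized. The length of the tour plays no role. We ask how much length equity costs. Consider a metric instance with an even number $n$ of cities whose shortest tour has length $L$, and let $0<\varepsilon\le 1/2$. We prove that, for an absolute constant $C$, if $n\ge C\varepsilon^{-1}\log^2(1/\varepsilon)$, then some tour of length at most $C\log(1/\varepsilon)L$ leaves the riders within $\varepsilon L$ of each other. A randomized algorithm finds such a tour in expected polynomial time. The order $\log(1/\varepsilon)$ is best possible, even in the Euclidean plane, and some lower bound on $n$ is necessary.

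## 1. Introduction

Let $G=(V,E)$ be a complete graph on an even number $n\ge4$ of cities. The edge costs $d(xy)\ge0$ satisfy the triangle inequality, and cities may coincide. Taken alternately, the edges of a tour form a blue and a red perfect matching. The *imbalance* of the tour is the absolute difference between the costs of these matchings. The Equitable Traveling Salesman Problem (ETSP) of Kinable, Smeulders, Delcour, and Spieksma (2017) asks for a tour of minimum imbalance. A tour of imbalance zero is called *equitable*.

Kinable et al. picture two friends who share a bike and change places in every city. Such friends presumably also care how far they ride. How much extra pedalling must they accept in order to share the work to within a given tolerance?

This is a question about the *price of fairness* (Bertsimas, Farias, & Trichakis, 2011). Let $L>0$ be the length of a shortest tour, and call a tour *$\varepsilon$-equitable* if its imbalance is at most $\varepsilon L$. We define the *price of equity* as

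$$P(n,\varepsilon)=\sup\ \frac{\text{length of a shortest $\varepsilon$-equitable tour}}{L}.$$

The supremum ranges over all metric instances with $n$ cities, and the numerator is infinite if there is no such tour.

The closest earlier work treats imbalance alone. Kinable et al. (2017) prove that the ETSP is NP-hard on complete graphs, develop exact algorithms, and observe that equitable tours are easy to find in their geometric test instances. Ophelders, Lambers, Spieksma, and Vredeveld (2021) prove that an equitable tour exists whenever $n\ge6$ and the costs take only two values. We know of no earlier bounds on $P(n,\varepsilon)$.

The tension between cost and balance is familiar when every driver has a separate route; see the survey of Matl, Hartl, and Vidal (2018). Hosseini, Narang, and Wąs (2023) study the price of fairness for deliveries on a tree. Berendsohn, Kim, and Kozma (2025) determine the worst-case gain from dividing a planar instance between two salespeople. For a different side constraint, de Berg, López Martínez, and Spieksma (2025) show that requiring two edge-disjoint tours costs an asymptotic factor of 2. In our problem the two workloads interlock in a single tour, and no constant factor suffices.

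Our main result is that, for an absolute constant $C$,

$$P(n,\varepsilon)=\Theta\big(\log(1/\varepsilon)\big)\qquad\text{for } 0<\varepsilon\le\tfrac12 \text{ and even } n\ge C\varepsilon^{-1}\log^2(1/\varepsilon). \tag{1}$$

Thus, in the worst case, each binary digit of equity costs a constant number of shortest tours, however many cities there are. The same holds in the Euclidean plane, whereas on a line a factor of 2 buys exact equity. The constant in our upper bound is very large, and we have not tried to reduce it.

The upper bound adapts several known ideas. Our matchings come from the classical perfect one-factorization of $K_{p+1}$ for a prime $p$ (Kotzig, 1964). We set aside a small reserve of cities, chosen by a greedy growth argument like that in the covering lemma of Chang (2002). Differences are then paid from this reserve by a random walk that keeps its distribution unchanged, and failed steps are postponed to a later round. Liu, Sah, and Sawhney (2021) use this last principle, with a Gaussian distribution, for vector balancing.

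Section 2 contains the lower bounds. Section 3 develops one round of the balancing procedure, and Section 4 iterates it to obtain the upper bound and the algorithm. Section 5 concludes. Logarithms have base 2 unless indicated, and $d(F)$ denotes the total cost of an edge set $F$.

## 2. Lower bounds

In this section we construct instances in which near-equity forces the riders to visit each of $k$ neighboring cities on a separate long trip. As in the hardness proof of Kinable et al. (2017), we use numbers with distinct subset sums.

**Theorem 1.** *Let $k\ge2$, and let $n>k$ be even.*

*(a) There is a metric instance with $n$ cities in which, for $0\le\varepsilon\le 2^{-k}/(3k^2)$, every $\varepsilon$-equitable tour has length at least $(k-\frac12)L$.*

*(b) There is such an instance in the Euclidean plane for $0\le\varepsilon\le16^{-k}/8$.*

**Proof.** Both instances have $n-k$ cities at one location, the *hub*, and $k$ *outliers* $o_1,\dots,o_k$. Distances between outliers are integers. The distance from $o_i$ to the hub is $t+f_i$, where $t$ is an integer and $0<f_i<1$.

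Given a tour, let $s_i\in\{-1,0,1\}$ be the number of blue edges minus the number of red edges between $o_i$ and the hub. The blue cost minus the red cost equals an integer plus $\sum_i s_if_i$.

Suppose that $s=0$. Then every outlier has either zero or two neighbors at the hub. A maximal run of two or more consecutive outliers would end in an outlier with exactly one such neighbor. Hence every outlier has two neighbors at the hub, and the tour has length at least $2kt$. It remains to choose the distances so that $\varepsilon$-equity forces $s=0$.

(a) Put the outliers at mutual distance 1, and let $t=k^2$ and $f_i=2^{-i}$. The triangle inequality holds, and $L\le2k^2+k<3k^2$. If $s\ne0$, then $\sum_i s_if_i$ is a nonzero multiple of $2^{-k}$ of absolute value less than 1. The imbalance is then at least $2^{-k}>\varepsilon L$. Finally, $2kt/L\ge2k^2/(2k+1)>k-\frac12$.

(b) Let $t=4^k$, place the hub at $(0,t)$, and place $o_i$ at $(2^i,0)$. Then $L\le2t+2^k\le3t$, and

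$$\frac{4^i}{3t}\le f_i=\frac{4^i}{\sqrt{t^2+4^i}+t}\le\frac{4^i}{2t}.$$

If $s\neq0$ and $i$ is the largest index with $s_i\ne0$, then

$$\frac{2}{3t}\le\frac{4^i}{3t}-\frac{4^i}{6t}\le\Big|\sum_j s_jf_j\Big|\le\frac23 .$$

The imbalance is therefore at least $2/(3t)>\varepsilon L$. Finally, $2kt/L\ge k/(1+2^{-k-1})>k-\frac12$. □

**Corollary 2.** *For all sufficiently small $\varepsilon>0$ and all even $n>\log(1/\varepsilon)$,*

$$P(n,\varepsilon)\ge\log(1/\varepsilon)-2\log\log(1/\varepsilon)-4 .$$

*For instances in the Euclidean plane, the corresponding supremum is at least $\frac14\log(1/\varepsilon)-3$.*

**Proof.** Write $b=\log(1/\varepsilon)$. Apply Theorem 1 with $k=\lfloor b-2\log b-2\rfloor$ and with $k=\lfloor(b-3)/4\rfloor$, respectively. □

For $k=n/2$ these instances have an equitable tour, which alternates between hub and outliers. Every optimal ETSP solution then has length at least $(n-1)L/2$. This is nearly the worst possible, because no edge of a metric instance costs more than $L/2$.

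We close this section with two remarks on the scope of (1). First, the lower bound needs two dimensions. For points $x_1\le\dots\le x_n$ on a line, take the tour $x_1,x_3,x_2,x_5,x_4,\dots,x_{n-1},x_{n-2},x_n$. Every city has both neighbors on the same side. Each matching therefore costs exactly $(x_n-x_1)+\sum_{i=1}^{n/2-1}(x_{2i+1}-x_{2i})$, which is at most $L$.

Second, the upper bound needs a condition on $n$. Take the points $1,\dots,n-1$ on a line, and add a city at distance $n+j/n$ from each point $j$. This is a metric instance with $L<3n$. The blue cost minus the red cost is always an integer plus $(i-j)/n$ for some $i\ne j$, so every imbalance is at least $1/n$. Hence $P(n,\varepsilon)=\infty$ for $\varepsilon\le1/(3n^2)$.

## 3. Covering the cities by alternating paths

Every large instance contains a small, tightly clustered set of cities, which can serve as a hub. We will cover the other cities by $O(\log(1/\varepsilon))$ alternating paths and connect these through the hub. This section provides the tools for finding such paths.

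In Sections 3 and 4 we use only that $L$ is the length of some known tour $T_0$. In particular, every edge costs at most $L/2$. A *list* is a sequence of distinct cities, and its *length* is the sum of the distances between consecutive members. Deleting cities from a list does not increase its length.

### 3.1. Plans

Fix a city $h$. For cities $x,y\ne h$, define the reduced cost

$$c(xy)=d(xy)-d(xh)-d(yh)\in[-L,0],$$

which is the negative of the saving of Clarke and Wright (1964). For an edge set $F$, write $c(F)=\sum_{e\in F}c(e)$.

**Definition 3.** A *plan* on $X\subseteq V\setminus\{h\}$ is a pair $(B,R)$ of disjoint matchings on $X$, blue and red, such that the graph $(X,B\cup R)$ has no cycle. Its *size* is the number of components of this graph, including isolated cities. Its *length* is $d(B)+d(R)$, and its *defect* is $c(B)-c(R)$.

Plans on disjoint sets can be united. Their sizes, lengths and defects then add.

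**Lemma 4.** *Let $h\in H\subsetneq V$, and suppose that all distances within $H$ are at most $\rho$. Suppose that there is a plan on $V\setminus H$ with size $r\le|H|/2$, length $\lambda$ and defect $\Delta$. Then there is a tour with imbalance at most $|\Delta|+2|H|\rho$ and length at most $\lambda+rL+2|H|\rho$.*

**Proof.** Each component is an alternating path, and each of its two ends lacks one color. An isolated city counts as two ends, one for each color. Arrange the components cyclically. Connect consecutive components through one city of $H$ if the facing ends lack different colors, and through two cities of $H$ otherwise.

The resulting cycle alternates in color, so it has an even number of cities. The number of unused cities of $H$ is therefore even, and we insert them all into one connection. This gives a tour whose blue matching contains $B$ and whose red matching contains $R$.

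Now evaluate this tour as if every city of $H$ were located at $h$. This changes the costs of at most $2|H|$ edges, each by at most $\rho$. The length becomes at most $\lambda+rL$. The blue cost becomes

$$d(B)+\sum_{x\notin H,\ x\text{ missed by }B}d(xh)=c(B)+\sum_{x\notin H}d(xh),$$

and likewise for red. The difference of the two costs thus becomes $\Delta$. □

### 3.2. A family of matchings

Let $p=Q+1$ be an odd prime, and identify $[Q]=\{1,\dots,Q\}$ with $\mathbb Z_p\setminus\{0\}$. Divide a list of $gQ$ cities into $g$ consecutive *cells*, and label the cities of each cell $1,\dots,Q$ in order.

*Option* $q\in[Q]$ for a cell matches each two distinct labels whose sum is $2q$ modulo $p$. It leaves exactly two cities unmatched: the *entry* $q$ and the *exit* $2q$. For $z\in[Q]^g$, let $N(z)$ be the matching that uses option $z_i$ in cell $i$ and joins the exit of each cell to the entry of the next. It misses only the first entry and the last exit.

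**Lemma 5.** *The cost $d(N(z))$ is at most $Q$ times the length of the list. If $z_i\ne z_i'$ for all $i$, then $(N(z),N(z'))$ is a plan of size 2 on the cities of the list.*

**Proof.** Each step of the list is spanned by at most $Q$ edges of $N(z)$. The first claim follows from the triangle inequality.

For $q\ne q'$, the reflections $x\mapsto2q-x$ and $x\mapsto2q'-x$ define two disjoint matchings on $\mathbb Z_p$, which miss $q$ and $q'$ respectively. The composition of the reflections is a nonzero translation, so the union of the matchings is connected. It is therefore a Hamiltonian path from $q$ to $q'$, in which $0$ has neighbors $2q$ and $2q'$.

Deleting $0$ leaves two paths that cover the cell. Each runs from one of the two entries to one of the two exits, and may consist of a single city. The edges between cells join the two exits of a cell bijectively to the two entries of the next. Hence the whole union consists of two paths. □

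A *block* is a list whose number of cities is a positive multiple of $Q$. For a block $K$, let $N_K(q)$ be the matching $N(q,\dots,q)$ on $K$. Let $\alpha_K(q)$ be its first entry and $\beta_K(q)$ its last exit.

A *chain* is a list divided into consecutive blocks $K_1,\dots,K_g$. From now on, all cells of a block receive the same option. For a chain and $z\in[Q]^g$ we thus write

$$N(z)=\bigcup_{i=1}^{g}N_{K_i}(z_i)\ \cup\ \{\beta_{K_i}(z_i)\,\alpha_{K_{i+1}}(z_{i+1}):1\le i<g\}. \tag{2}$$

### 3.3. One round of balancing

The next lemma covers all but a few blocks by a plan whose defect consists only of rounding errors. Its losses depend only logarithmically on the rounding unit $\delta$.

**Lemma 6.** *Let $J\ge4$ and $Q\ge J^6$ be integers with $Q+1$ prime. Let $\gamma\ge1$ and $\delta>0$, and put*

$$\Lambda=(\gamma+1)L/\delta+1,\qquad \tau=\log_J\Lambda .$$

*Consider at most $m$ disjoint chains in $V\setminus\{h\}$, each with at most $J$ blocks and length at most $\gamma L/Q$. There is a plan on a subset $X$ of their cities such that*

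*(i) its size is at most $2(m+6\tau)$, and its length is at most $2\gamma L(m+6\tau)$;*

*(ii) its defect has absolute value at most $(2Jm+6\tau)\delta$;*

*(iii) at most $12\tau+2m/J$ blocks contain a city outside $X$.*

**Proof.** Define the *value* of a matching $F$ to be the integer $v(F)=\lfloor c(F)/\delta\rfloor$.

*Step 1: menus.* A *menu* is a family $(F_q)_{q\in[Q]}$ of one of the forms

$$F_q=N_K(q),\qquad F_q=\{x\,\alpha_K(q)\},\qquad F_q=\{x\,\beta_K(q)\}.$$

Here $K$ is a block and $x$ is a fixed city in another block. A menu thus involves one or two blocks.

For $q\ne q'$, the pair $(F_q,F_{q'})$ is a plan of size at most 2 and length at most $2\gamma L$. For the first form this follows from Lemma 5. For the other forms the plan is a path on three cities. For $q=q'$ we use the plan on the empty set instead. In every case the defect is $c(F_q)-c(F_{q'})$.

Any two values in one menu differ by at most $\Lambda$. For single edges this holds because $c\in[-L,0]$. For the first form we have

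$$c(N_K(q))+\sum_{x\in K}d(xh)=d(N_K(q))+d(\alpha_K(q)h)+d(\beta_K(q)h)\in[0,(\gamma+1)L].$$

*Step 2: the reserve.* Start with three sets of integers $A_1=A_2=A_3=\{0\}$, and call all blocks *free*. Suppose that there are an index $\nu\in\{1,2,3\}$ and a menu on free blocks whose set of values $S$ satisfies $|A_\nu+S|>J|A_\nu|$. Then replace $A_\nu$ by the sumset $A_\nu+S$, and *reserve* the menu and its blocks, which cease to be free. Repeat this for as long as possible.

After $t$ replacements of $A_\nu$, we have

$$J^t\le|A_\nu|\le t\Lambda+1\le2^t\Lambda .$$

Since $J\ge4$, this gives $t\le2\tau$. So at most $6\tau$ menus and $12\tau$ blocks are reserved. When the process stops,

$$|A_\nu+S|\le J|A_\nu|\quad\text{for $\nu=1,2,3$ and every value set $S$ of a menu on free blocks.} \tag{3}$$

Put $A=A_1\times A_2\times A_3$, and let $\sigma(a)=a_1+a_2+a_3$ for $a\in A$. By construction, $\sigma(a)$ is a sum of one value from each reserved menu.

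*Step 3: a walk on $A$.* Delete the reserved blocks from the chains, and discard empty chains. For a remaining chain $K_1,\dots,K_g$ and $z\in[Q]^g$, let $w(z)$ be the sum of the values of the $g$ block matchings and the $g-1$ connecting edges in (2). Then

$$0\le c(N(z))-\delta w(z)\le2J\delta. \tag{4}$$

Choose a state $a\in A$ uniformly at random, and process the chains one at a time as follows.

1. Choose $z\in[Q]^g$ uniformly, independently of everything so far.
2. Choose $(a',z')$ uniformly among the pairs in $A\times[Q]^g$ that satisfy
$$\sigma(a')+w(z')=\sigma(a)+w(z). \tag{5}$$
3. If $z_i\ne z_i'$ for all $i$, *accept* the chain and move to state $a'$. Otherwise *reject* the chain and stay in state $a$.

The state remains uniformly distributed. Indeed, if $a$ is uniform, then the joint distribution of $(a,z)$ and $(a',z')$ is symmetric in the two pairs. Acceptance is a symmetric event as well. Hence the new state equals a given $b\in A$ with probability

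$$\Pr(a'=b,\text{ accept})+\Pr(a=b,\text{ reject})=\Pr(a=b)=1/|A|.$$

*Step 4: rejections are rare.* Fix a chain and an index $i$. We claim that $\Pr(z_i=z_i')\le J^3/Q$.

Let $z_{-i}$ denote the other coordinates of $z$. At most three terms of $w(z)$ depend on $z_i$: the values of the edge entering $K_i$, of the matching on $K_i$, and of the edge leaving $K_i$. For fixed $z_{-i}$, collect these terms in a vector $f(z_i)\in\mathbb Z^3$, with 0 for an absent edge. Each coordinate of $f$ is identically zero or runs through the values of a menu on free blocks. Since $A$ is a product set, (3) gives

$$|A+f([Q])|\le J^3|A|. \tag{6}$$

Let $Y=\sigma(a)+w(z)$ and $Y^*=(z_{-i},\,a+f(z_i))$. Then $Y$ is a function of $Y^*$. Given $Y$, the variables $z_i$ and $z_i'$ are independent and identically distributed. By Jensen's inequality,

$$\Pr(z_i=z_i')=\mathbb E\sum_q\Pr(z_i=q\mid Y)^2\le\mathbb E\sum_q\Pr(z_i=q\mid Y^*)^2. \tag{7}$$

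Now condition on $z_{-i}$. For $b\in A+f([Q])$, let $r(b)$ be the number of options $q$ with $b-f(q)\in A$. The event $a+f(z_i)=b$ has probability $r(b)/(Q|A|)$. Given this event, $z_i$ is uniform on $r(b)$ options. The conditional expectation of the last sum in (7) is therefore

$$\sum_b\frac{r(b)}{Q|A|}\cdot\frac1{r(b)}=\frac{|A+f([Q])|}{Q|A|}\le\frac{J^3}{Q},$$

by (6). This proves the claim.

Consequently, each chain is rejected with probability at most $J^4/Q$. The expected number of blocks in rejected chains is at most $mJ^5/Q\le m/J$. With probability at least $1/2$ this number is at most $2m/J$. Fix such an outcome.

*Step 5: the plan.* On each accepted chain use the plan $(N(z),N(z'))$ of Lemma 5. Let $a^{\rm start}$ and $a^{\rm end}$ be the first and last states of the walk. Summing (5) gives

$$\sum_{\text{accepted chains}}\big(w(z)-w(z')\big)=\sigma(a^{\rm end})-\sigma(a^{\rm start}).$$

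Choose options $q,q'$ for each reserved menu so that the values $v(F_q)$ add up to $\sigma(a^{\rm start})$ and the values $v(F_{q'})$ add up to $\sigma(a^{\rm end})$. Use the corresponding plans from Step 1.

All these plans lie on disjoint sets, and we take their union. The blue and red values cancel exactly. What remains of the defect is rounding error, at most $2J\delta$ per chain by (4) and at most $\delta$ per menu. This proves (ii).

There are at most $m+6\tau$ constituent plans, each of size at most 2 and length at most $2\gamma L$. This proves (i). Every city outside $X$ lies in a reserved block or a rejected chain, which proves (iii). □

## 4. The upper bound

In this section we apply Lemma 6 repeatedly until all cities are covered. A round with parameter $J$ will cost $O(\log(1/\varepsilon)/\log J)$ paths. We let $\log J$ increase geometrically and then decrease geometrically, so that these costs add up to $O(\log(1/\varepsilon))$.

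### 4.1. Iterating the rounds

**Lemma 7.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\eta\le1/2$, and consider a list in $V\setminus\{h\}$ of length at most $L$. There is a plan on all its cities with size at most $C_0\log(1/\eta)$, length at most $C_0L\log(1/\eta)$, and defect at most $C_0\eta L\log(1/\eta)$ in absolute value.*

**Proof.** Define $u_1=7$, $u_{j+1}=u_j+\lfloor(u_j-1)/6\rfloor$ and $J_j=2^{u_j}$. By Bertrand's postulate, we can choose $Q_j$ with $J_j^6\le Q_j<2J_j^6$ and $Q_j+1$ prime. Then

$$\tfrac{13}{12}u_j\le u_{j+1}\le\tfrac76u_j,\qquad Q_j\le Q_{j+1}\le J_jQ_j,$$

where the last inequality follows from $6u_{j+1}+1\le7u_j$. Put

$$\gamma=Q_1,\qquad\delta=\eta^2L,\qquad D=\log\big((\gamma+1)\eta^{-2}+1\big),\qquad\tau_j=D/u_j,\qquad\ell_j=\gamma L/Q_j.$$

Here $\gamma$ is an absolute constant, $D=O(\log(1/\eta))$, $\tau_1\ge1$ and $\ell_1=L$. Moreover,

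$$\ell_j/J_j\le\ell_{j+1}\le\ell_j,\qquad\tau_j\le\tfrac76\tau_{j+1},\qquad\sum_{i\ge j}\tau_i\le13\tau_j. \tag{8}$$

A *round at level $j$* is an application of Lemma 6 with parameters $J_j,Q_j,\gamma,\delta$, so that $\tau=\tau_j$. Let $s$ be the least index with $J_s\ge1/\eta$. Empty lists are discarded throughout.

*First phase: reducing the lengths.* At level $j$ we have $m_j$ disjoint lists, each of length at most $\ell_j$. We start with the given list, so $m_1=1$.

For $j=1,\dots,s-1$, cut each list into at most $J_j$ consecutive parts of length at most $\ell_j/J_j$. From each part remove fewer than $Q_j$ cities, so that a multiple of $Q_j$ remains. The cities removed from one list form a list with at most $J_jQ_j$ cities and length at most $\ell_j$. We *postpone* it at level $j$. The remaining parts are the blocks of a chain.

Perform a round at level $j$ on these chains. The uncovered cities of each block form a list of length at most $\ell_{j+1}$, and these are the lists of the next level. Since $J_j\ge128$,

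$$m_{j+1}\le12\tau_j+m_j/64 .$$

By (8) and induction, $m_j\le15\tau_j$ for all $j\le s$.

The lists at level $s$ have length at most $\ell_s\le\gamma\eta^6L$, and we cover them directly. If a list has an even number of cities, leave one of them isolated. Join the others in order by an alternating path, starting with blue. This path has an even number of edges. If it runs from $x$ to $y$, its defect is

$$d(B)-d(R)-d(xh)+d(yh),$$

which is at most $2\ell_s$ in absolute value. Together, these plans have size $O(D)$, length $O(DL)$ and absolute defect $O(D\eta L)$.

*Second phase: reducing the numbers of cities.* Only the postponed lists remain. We treat the levels $j=s-1,\dots,1$ in decreasing order; if $s=1$, there is nothing to do. At level $j$ we have $k_j$ lists, each with at most $J_jQ_j$ cities and length at most $\ell_j$. They are the lists postponed at level $j$, together with those handed down from level $j+1$ in this phase. In particular, $k_{s-1}\le m_{s-1}$.

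Divide each list into a chain of at most $J_j$ blocks with exactly $Q_j$ cities each, and a remainder with fewer than $Q_j$ cities. Perform a round at level $j$. Hand down each remainder, and the uncovered cities of each block, as separate lists.

Every list handed down has at most $Q_j$ cities and length at most $\ell_j$. For $j\ge2$ it meets the requirements of level $j-1$, since $Q_j\le J_{j-1}Q_{j-1}$ and $\ell_j\le\ell_{j-1}$. With $m_0=0$, we obtain

$$k_{j-1}\le m_{j-1}+(1+2/J_j)k_j+12\tau_j .$$

As $\prod_j(1+2/J_j)<2$, this recurrence and (8) give

$$k_j\le54\sum_{i\ge j}\tau_i=O(\tau_j)\quad(1\le j<s),\qquad k_0=O(\tau_1).$$

The last $k_0$ lists have at most $Q_1=\gamma$ cities each. We add these $O(D)$ cities to the plan as isolated cities.

*Totals.* Each level $j<s$ has two rounds, each with $O(\tau_j)$ chains, and satisfies $J_j<1/\eta$. By Lemma 6, such a round contributes size $O(\tau_j)$, length $O(\tau_jL)$ and absolute defect $O(J_j\tau_j\delta)=O(\tau_j\eta L)$. Since $\sum_j\tau_j<2D$, the lemma follows. □

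### 4.2. Closing the tour

**Theorem 8.** *There is an absolute constant $C$ such that the following holds for all $0<\varepsilon\le1/2$ and all even $n\ge C\varepsilon^{-1}\log^2(1/\varepsilon)$. Every metric instance with $n$ cities has a tour with imbalance at most $\varepsilon L$ and length at most $C\log(1/\varepsilon)L$.*

**Proof.** Let $\eta=(\varepsilon/(4C_0))^2$ and $r=\lceil C_0\log(1/\eta)\rceil=O(\log(1/\varepsilon))$. If $C$ is large enough, then $n\ge16r^2/\varepsilon$.

By averaging, some $2r$ consecutive cities of $T_0$ form a list of length at most $\rho=2rL/n$. Let $H$ be the set of these cities, and choose $h\in H$. Then

$$2|H|\rho=8r^2L/n\le\varepsilon L/2 .$$

The other cities form a list of length at most $L$. Lemma 7 gives a plan on them with size at most $r$ and length at most $rL$. Since $\eta\log(1/\eta)\le2\sqrt\eta$, its defect is at most $\varepsilon L/2$ in absolute value. Lemma 4 now gives a tour with imbalance at most $\varepsilon L$ and length at most $(2r+1)L$. □

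Theorem 8, Corollary 2 and the trivial bound $P(n,\varepsilon)\ge1$ together prove (1).

### 4.3. Running time

**Theorem 9.** *For rational costs, and after increasing $C$, a tour as in Theorem 8 can be found by a randomized algorithm in expected polynomial time.*

**Proof.** Obtain $T_0$ by doubling a minimum spanning tree and taking shortcuts, so that $T_0$ is at most twice as long as a shortest tour. Run the construction on $T_0$ with $\varepsilon/2$ in place of $\varepsilon$. Only the rounds need discussion.

Since $1/\varepsilon\le n$, the numbers $1/\eta$, $\Lambda$, and $J_j,Q_j$ for $j<s$ are all polynomial in $n$. A round has $O(n^2)$ menus, and each set $A_\nu$ has at most $2\tau\Lambda+1$ elements. The reserve can therefore be built by enumeration, storing for each element one representation as a sum of menu values.

The solutions of (5) can be counted, and hence sampled uniformly, by dynamic programming along the chain. A table entry records a block, its option, and a partial sum of $w$. This sum is an integer of absolute value $O(n/\eta^2)$, so the table has polynomial size. Finally, we repeat the walk until it rejects at most $2m/J$ blocks. The expected number of attempts is at most 2. □

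## 5. Conclusion

For metric instances with $n\ge C\varepsilon^{-1}\log^2(1/\varepsilon)$ cities, sharing a tour to within $\varepsilon L$ costs a factor $\Theta(\log(1/\varepsilon))$ in the worst case. This holds also in the Euclidean plane, and the upper bound is attained in expected polynomial time. In particular, every sufficiently large metric instance with an even number of cities has a tour of length $O(L\log n)$ and imbalance $O(L\log^2 n/n)$.

Two questions remain open. The first concerns the number of cities: $\varepsilon$-equitable tours need not exist for $n\le(3\varepsilon)^{-1/2}$, and we do not know the price between this value and the threshold of Theorem 8. The second is whether the leading constant 1 in Corollary 2 is the true one for general metrics.
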